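# How Many Swaps Are Unavoidable? Blocking Pairs in Roommate Matching with Rooms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider assigning $2n$ agents to $n$ double rooms when each agent has additive values for roommates and rooms. Two agents form a 2-person blocking pair if both gain by swapping places. Leng and Roy showed that serial dictatorship leaves at most $n^2-n$ such pairs. We ask how many are unavoidable, and how many more are caused by incentives or by efficiency.

The best possible worst-case guarantee is $(1/2-o(1))n^2$, and an assignment with at most $n^2/2$ blocking pairs can be found in polynomial time. In contrast, every deterministic, strategy-proof and non-bossy mechanism leaves at least $n^2-n$ blocking pairs on some instance. Serial dictatorship is therefore exactly optimal in this class.

The cost of Pareto optimality depends on the rooms. If agents rank roommates strictly and rooms only break ties, some Pareto optimal assignment has at most $n^2/2+O(n^{5/3})$ blocking pairs. For general strict utilities and large $n$, the best guarantee under Pareto optimality lies between $(7/12-o(1))n^2$ and $(1-10^{-5})n^2$.

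## 1 Introduction

In the roommate market of Chan et al. [6], $2n$ agents share $n$ double rooms, and each agent cares about both her roommate and her room. Since no room is vacant, the natural way to change an assignment is for two agents to trade beds. An assignment is *2-person stable* (2PS) if no trade benefits both traders. This extends the exchange stability of Alcalde [2]. A 2PS assignment may not exist, and deciding whether one exists is NP-complete [5, 6].

Leng and Roy [13] measured how far their algorithms are from 2PS by counting blocking pairs. There are $2n^2-2n$ pairs of agents in different rooms. Their trading cycle algorithm can leave all of these pairs blocking. Their serial dictatorship (SD), which is strategy-proof and, for strict utilities, Pareto optimal, leaves at most half.

To judge such a count, we need to know what another algorithm could have guaranteed. The instability of SD could come from the market itself, from strategy-proofness, or from Pareto optimality. We separate these three sources.

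### 1.1 Our Contribution

We first determine the unconstrained guarantee asymptotically. About one quarter of all pairs may have to block, and a polynomial-time algorithm achieves this fraction. This halves the bound of [13], which is the best earlier guarantee that we know.

Next, we show that no deterministic, strategy-proof and non-bossy mechanism improves on the guarantee of SD by even one pair. This covers all deterministic group strategy-proof mechanisms and assumes no form of efficiency.

Finally, we study Pareto optimality (PO). It is asymptotically free when agents rank roommates strictly and put roommates before rooms, as in the classical model. With general room values, it raises the leading constant strictly above $1/2$, but the constant stays strictly below that of SD. Table 1 lists the bounds.

| Requirement | Instances | Lower bound | Upper bound |
|---|---|---|---|
| None | General | $n^2/2-O(n^{3/2}\sqrt{\log n})$ (Th. 5) | $n^2/2$ (Th. 4) |
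| PO | Roommate-first | $n^2/2-O(n^{3/2}\sqrt{\log n})$ (Th. 5) | $n^2/2+O(n^{5/3})$ (Th. 11) |
| PO | Strict, $n$ large | $(7/12-o(1))n^2$ (Th. 14) | $(1-10^{-5})n^2$ (Th. 15) |
| Deterministic, strategy-proof, non-bossy | Strict | $n^2-n$ (Th. 8) | $n^2-n$ [13] |

*Table 1: The smallest number of blocking pairs that can be guaranteed. The two PO upper bounds are existence results.*

### 1.2 Further Related Works

Counting blocking pairs is well established for classical stability, where two agents block by leaving their partners for each other [1, 8, 9]. For exchange stability, earlier work treats complexity [5] and the number of stable matchings in random instances [15]. Hosseini et al. [11] study strategy-proofness with rooms, with welfare as the objective.

Two papers are close to our result on incentives. Kuwahara and Sugano [12] determine the minimum worst-case number of classical blocking pairs under group strategy-proofness, even in its weak form, in two-sided markets. In their setting, serial dictatorship can be improved. Root and Ahn [16] show that group strategy-proof and efficient roommate mechanisms without rooms are sequential dictatorships. That characterization does not cover inefficient mechanisms. We instead use their description of two-agent mechanisms as local dictatorships, which we reprove in the form needed (Lemma 7).

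We also borrow three techniques. Theorem 5 follows the union bound that Erdős and Moon [7] used for tournaments. Lemma 9 is a special case of the existence of stable allocations with capacities [3]. The instance in Section 6.1 uses concentration of measure in the manner of the Bollobás–Erdős graph [4].

## 2 Model

An instance has agents $N=\{1,\dots,2n\}$ and a set $R$ of $n\ge2$ rooms. Agent $i$ has a value $h_i(j)\ge0$ for each other agent $j$ and a value $v_i(r)\ge0$ for each room $r$. An *assignment* $\mu$ puts two agents in every room, and $\mu(i)$ denotes the roommate of $i$. An agent who lives with $j$ in room $r$ has *position* $(j,r)$. The utility of this position to agent $i$ is $h_i(j)+v_i(r)$. A *pairing* is a partition of the agents into pairs, without rooms.

**Preference Structures.** An instance is *strict* if no agent is indifferent between two positions. It is *roommate-first* if
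$$|h_i(j)-h_i(k)|>\max_r v_i(r)-\min_r v_i(r)$$
for all distinct $i,j,k$. The classical model, with strict rankings of roommates and identical rooms, is roommate-first.

**Stability.** Agent $i$ *envies* an agent $j$ in another room if she strictly prefers the position of $j$ to her own. Two agents form a *blocking pair* if each envies the other. We write $\mathrm{bp}(\mu)$ for the number of unordered blocking pairs. Thus $\mu$ is 2PS exactly when $\mathrm{bp}(\mu)=0$.

**Pareto Optimality.** An assignment is PO if no other assignment makes some agent better off and no agent worse off.

**Strategy-proofness.** A mechanism maps reported values to an assignment. It is *strategy-proof* if no agent can gain by misreporting. It is *non-bossy* if a change of report that preserves the reporter's position preserves the whole assignment. On strict instances, both properties follow from group strategy-proofness, which says that no coalition can misreport so that one member gains and none loses.

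**Serial Dictatorship.** In each round of SD, the first unassigned agent in a fixed order takes her favorite remaining roommate and room. On strict instances, SD is strategy-proof and PO [13]. It is also non-bossy, since a report is used only to choose the reporter's own position.

### 2.1 Structural Properties

Consider two rooms occupied by $\{a,b\}$ and $\{c,d\}$. These four agents have two other pairings, which we call *re-pairings*. Each is produced by two of the four possible swaps. For example, $\{a,d\},\{b,c\}$ results from swapping $a$ with $c$, or $b$ with $d$. Two pairs taken from different pairings of the four agents overlap, so they cannot occur in the same assignment.

**Observation 1.** *If one of the four agents in two rooms envies neither occupant of the other room, then there are at most two blocking pairs between these rooms.*

In SD, a dictator envies nobody who is assigned later. This gives the bound $2\binom n2=n^2-n$ of [13].

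**Observation 2.** *Adding sufficiently small generic positive numbers to all values makes an instance strict and preserves every strict preference between positions.*

**Organization of the paper.** Section 3 treats the unconstrained problem, and Section 4 proves that SD is optimal in its class. Sections 5 and 6 treat Pareto optimality for roommate-first and general valuations. One technical proof is in the appendix.

## 3 An Algorithm with Few Blocking Pairs

A swap requires two agents to disagree about the same two positions. Only about half of all pairs of agents can disagree, and two agents who disagree block in only one of the two ways to place them.

**Lemma 3.** *In every instance, a uniformly random assignment satisfies*
$$\mathbb E[\mathrm{bp}(\mu)]\le \frac{n(n-1)^2}{2n-3}\le\frac{n^2}{2}.$$

*Proof.* Give each room two labeled beds, and choose a uniformly random bijection from agents to beds. Fix a bed in room $r$ and a bed in room $s\ne r$. Condition on the agents $a$ and $b$ in the other beds of $r$ and $s$.

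Of the remaining $2n-2$ agents, let $x$ strictly prefer $(b,s)$ to $(a,r)$, and let $y$ have the opposite strict preference. Since $x+y\le2n-2$, the occupants of the two fixed beds block with probability
$$\frac{xy}{(2n-2)(2n-3)}\le\frac{n-1}{2(2n-3)}.$$
Summing over the $2n(n-1)$ pairs of beds gives the first inequality. The second is equivalent to $n\ge2$. ∎

**Theorem 4.** *For every instance, an assignment with at most $n^2/2$ blocking pairs can be found in deterministic polynomial time.*

*Proof.* We use the method of conditional expectations. Fill the beds one at a time. At each step, choose an agent who minimizes the expected number of blocking pairs when the remaining beds are filled uniformly at random. This expectation never increases, so Lemma 3 gives the bound. The expectation is a sum of $O(n^2)$ terms. Each term depends on only four beds and can be computed by enumeration. ∎

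The constant $1/2$ cannot be improved, even with identical rooms.

**Theorem 5.** *For every $n\ge2$, there is a roommate-first instance in which every assignment has more than $\binom n2-\sqrt{(n^3\ln n)/2}$ blocking pairs.*

*Proof.* Set all room values to zero. Independently for all $i<j$, draw $h_i(j)$ uniformly from $[0,1]$ and put $h_j(i)=1-h_i(j)$. The instance is almost surely roommate-first.

Fix a pairing $\mu$ and condition on the values within its pairs. Put $w_i=1-h_i(\mu(i))$, so that $w_i+w_{\mu(i)}=1$. Agents $i$ and $j$ in different rooms block with probability $w_iw_j$. Between rooms $\{a,b\}$ and $\{c,d\}$, the expected number of blocking pairs is therefore
$$(w_a+w_b)(w_c+w_d)=1.$$

The two swaps that produce a given re-pairing cannot both block. Otherwise all four agents would gain, although their utilities always sum to $2$. Moreover, distinct re-pairings depend on disjoint sets of the remaining random values. Hence $\mathrm{bp}(\mu)$ is a sum of $n(n-1)$ independent $0/1$ variables and has mean $\binom n2$.

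With $t=\sqrt{(n^3\ln n)/2}$, Hoeffding's inequality [10] gives
$$\Pr\Big[\mathrm{bp}(\mu)\le\tbinom n2-t\Big]\le \exp\Big(-\frac{2t^2}{n(n-1)}\Big)<n^{-n}.$$
There are $1\cdot3\cdots(2n-1)\le n^n$ pairings, so a union bound completes the proof. ∎

## 4 Serial Dictatorship (SD)

Fix a deterministic mechanism that is strategy-proof and non-bossy on strict instances. We first remove the rooms from the problem.

Fix injective room values $v_i:R\to[0,1)$, and let each $h_i$ range over the bijections from $N\setminus\{i\}$ to $\{1,\dots,2n-1\}$. These instances are strict and roommate-first. The mechanism thus induces a strategy-proof rule $g$ from profiles of rankings to pairings, and the blocking pairs depend only on the rankings and the pairing.

Suppose that an agent changes her ranking and keeps her roommate. Strategy-proofness, applied in both directions, implies that she keeps her room. The assignment is then unchanged, so $g$ is non-bossy too.

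The following monotonicity property is standard; see [16].

**Lemma 6.** *Let $g(P)=\mu$. Suppose that, for every $i$, each agent ranked above $\mu(i)$ in $P'_i$ is also ranked above $\mu(i)$ in $P_i$. Then $g(P')=\mu$.*

*Proof.* Change one ranking at a time. If the roommate of $i$ changes to $j$, then $j$ is below $\mu(i)$ in $P_i$ by strategy-proofness. So $j$ is also below $\mu(i)$ in $P'_i$, and $i$ gains by changing back. Hence $i$ keeps her roommate, and non-bossiness preserves the pairing. ∎

Fix agents $i\ne k$ and the rankings of all other agents. Let $C$ be the set of *outcomes* $(\text{roommate of }i,\ \text{roommate of }k)$ that occur as these two agents vary their rankings. Lemma 6 implies:

$(*)$ If $(s,t)\in C$, agent $i$ ranks $s$ first, and agent $k$ ranks $t$ first, then the outcome is $(s,t)$.

A *conflict* is a pair $(s,t)\notin C$ such that $s$ occurs as a first coordinate in $C$ and $t$ occurs as a second coordinate. Agent $i$ *wins* this conflict if she receives $s$ whenever the two first choices are $s$ and $t$. Winning is defined symmetrically for $k$.

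**Lemma 7** (cf. Root and Ahn [16])**.** *Every conflict has exactly one winner. Conflicts that agree in one coordinate have the same winner.*

*Proof.* Let $(s,t)$ be a conflict, and choose $(s,y),(w,t)\in C$. Let $A$ be a ranking for $i$ that starts with $s,w$. Let $B$ be a ranking for $k$ that starts with $t,y$.

Against any ranking that starts with $t$, agent $i$ can obtain $w$ by $(*)$. So reporting $A$ gives her $s$ or $w$. Similarly, reporting $B$ against $A$ gives $k$ either $t$ or $y$. The outcome at $(A,B)$ is not $(w,y)$, because moving $y$ to the top would preserve it and contradict $(*)$. Thus it is $(s,y)$ or $(w,t)$. By symmetry, assume it is $(s,y)$. Then no report gives $t$ to $k$ against $A$.

Let $B'$ be any ranking that starts with $t$. If $i$ received $w$ at $(A,B')$, moving $w$ to the top would preserve the outcome. That outcome would be $(w,t)$ by $(*)$, which we have excluded. So $i$ receives $s$. By Lemma 6, she does so with every ranking that starts with $s$. Hence $i$ wins. The two agents cannot both win, since $(s,t)\notin C$.

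Now suppose that $i$ wins $(s,t)$ and $k$ wins $(s,t')$. Let $i$ rank $s$ first, and let the ranking of $k$ start with $t,t'$. Then $i$ receives $s$, so $k$ receives neither $t$ nor $t'$. She gains by ranking $t'$ first, a contradiction. The other coordinate is symmetric. ∎

**Theorem 8.** *Every deterministic mechanism that is strategy-proof and non-bossy on strict instances leaves at least $n^2-n$ blocking pairs on some strict, roommate-first instance.*

*Proof.* Fix a pairing $\mu$ in the range of $g$. Among profiles $P$ with $g(P)=\mu$, choose one that maximizes the total number of entries ranked above the assigned roommates.

Call $(i,j)$ an *option* if $j$ is below $\mu(i)$ in $P_i$. If $i$ alone moves such a $j$ to the top, then she receives $j$. Indeed, the pairing changes by maximality, so her roommate changes by non-bossiness. By strategy-proofness, the new roommate is below $\mu(i)$ in the old ranking and above $\mu(i)$ in the new one. Only $j$ qualifies.

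Fix two rooms. Each option between them belongs to one of their two re-pairings.

*Claim.* Two such options $(i,j)$ and $(k,l)$ with $i\ne k$ belong to the same re-pairing.

Suppose not. Put $a=\mu(i)$ and $b=\mu(k)$, and fix all other rankings as in $P$. Each of $(j,b)$, $(j,l)$ and $(a,l)$ requires pairs from different pairings of the four agents. All three are therefore conflicts. By Lemma 7 they have the same winner, and by symmetry we may assume it is $i$.

When $k$ alone moves $l$ to the top, the outcome is $(w,l)$ for some $w\ne a$. There are two cases.

1. Suppose $w$ is below $a$ in $P_i$. If $i$ now moves $a$ to the top, Lemma 6 preserves the outcome $(w,l)$. This contradicts the fact that $i$ wins $(a,l)$.
2. Suppose $w$ is above $a$ in $P_i$. Starting from $P$, let $i$ move $w$ to the top and let $k$ move $b$ to the top. Lemma 6 preserves the outcome $(a,b)$. By $(*)$, the pair $(w,b)$ is a conflict, and $i$ does not win it. This contradicts Lemma 7, since $i$ wins $(j,b)$.

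This proves the claim.

A pair $\{i,k\}$ in different rooms blocks unless $(i,\mu(k))$ or $(k,\mu(i))$ is an option. If one re-pairing contains no option, then both swaps that produce it block. If both re-pairings contain options, the claim implies that all options between the two rooms belong to a single agent. The two swaps that do not involve her then block.

Thus there are at least two blocking pairs between any two rooms, and $\mathrm{bp}(\mu)\ge n^2-n$. ∎

**Remark.** Determinism is needed. The lottery of Lemma 3 ignores all reports, so each of its realizations is strategy-proof and non-bossy. For $n\ge3$, its expected number of blocking pairs is below $n^2-n$.

## 5 Roommate-First Valuations

The assignment of Theorem 4 need not be PO. For roommate-first instances, we now obtain efficiency with the same leading constant. The idea is to find about $n$ *choosers*, each of whom prefers her own roommate to almost all other choosers. Nearly all blocking pairs then lie among the other half of the agents.

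For distinct agents $i$ and $j$, create an arc $(i,j)$, read as "$i$ chooses $j$". It is *forward* if $i<j$ and *backward* otherwise. Fix an integer $q\ge1$. Forward arcs have capacity $c(e)=q+1$, and backward arcs have capacity $c(e)=1$.

We give each agent $k$ an artificial order on her incident arcs. The incoming arcs $(i,k)$ come first, by increasing $i$. The outgoing arcs $(k,j)$ follow, by decreasing $h_k(j)$.

Given weights $x$ on the arcs, the *load* of an agent is the total weight of her incident arcs. An arc is *closed* at its endpoint $k$ if $k$ has load $q$ and every later arc in her order has weight zero.

**Lemma 9.** *There are weights $0\le x(e)\le c(e)$ such that every load is at most $q$, and every arc with $x(e)<c(e)$ is closed at an endpoint.*

*Proof.* For an endpoint $k$ of $e$, put
$$s_k(e)=\max\Big\{0,\ q-\sum_{f\text{ before }e\text{ at }k}x(f)\Big\}.$$
By Brouwer's fixed point theorem, some $x\in\prod_e[0,c(e)]$ satisfies $x(e)=\min\{c(e),s_i(e),s_j(e)\}$ for all $e=(i,j)$. Applied to the last positive arc at an agent, this equation bounds her load by $q$.

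If $x(e)<c(e)$, then $x(e)=s_k(e)$ for an endpoint $k$. The arcs at $k$ up to and including $e$ then have total weight $q$, so $e$ is closed at $k$. ∎

Fix such weights. Let $G$ be the undirected graph in which two agents are adjacent if a positive arc joins them.

**Lemma 10.** *The graph $G$ has a matching that leaves at most $1+2n/\sqrt q$ agents uncovered.*

*Proof.* Every forward arc has weight at most $q$, so it is closed at an endpoint. In particular, at most one agent has load below $q$.

The positive forward arcs form a forest when directions are ignored. Otherwise, let $i$ be the smallest agent on a cycle, and let $(i,j)$ and $(i,j')$ be her cycle arcs. At $j$, the arc $(i,j)$ precedes the other cycle arc, so it is not closed at $j$. Likewise, $(i,j')$ is not closed at $j'$. Both arcs are then closed at $i$, which is impossible because both are positive.

Let $X\subseteq N$, and let $K$ be an odd component of $G-X$ in which every load is $q$. Two-color the forest on $K$, with classes $K_1$ and $K_2$ such that $|K_1|>|K_2|$. The total load of $K_1$ exceeds that of $K_2$ by at least $q$. Arcs between the classes contribute equally to both loads. Positive arcs inside $K_1$ are backward and contribute at most $|K|^2$ to its load. Hence the weight between $K$ and $X$ is at least
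$$q-\min\{q,|K|^2\}\ \ge\ q-\sqrt q\,|K|.$$

If $G-X$ has $\kappa$ odd components, summing gives $q|X|\ge q(\kappa-1)-2n\sqrt q$. Thus $\kappa-|X|\le1+2n/\sqrt q$. By the Tutte–Berge formula, a maximum matching leaves exactly $\max_X(\kappa-|X|)$ vertices uncovered. ∎

**Theorem 11.** *Every roommate-first instance has a PO assignment with at most $n^2/2+O(n^{5/3})$ blocking pairs.*

*Proof.* For each edge of the matching in Lemma 10, choose a corresponding positive arc $(d,p(d))$. Let $D$ be the set of tails of these arcs. Then $|D|\ge n-\frac12-n/\sqrt q$, and no $p(d)$ belongs to $D$.

Suppose that $d,d'\in D$ and $h_d(d')>h_d(p(d))$. The arc $(d,d')$ precedes the positive arc $(d,p(d))$ at $d$. It also precedes the positive arc $(d',p(d'))$ at $d'$. So it is closed at neither endpoint, and must be a backward arc of weight $1$. This has two consequences.

- (a) Each $d\in D$ prefers at most $q$ members of $D$ to $p(d)$.
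- (b) No two members of $D$ prefer each other to their partners under $p$.

Consider the assignments in which every $d\in D$ has a roommate at least as good as $p(d)$. This family is nonempty. Choose $\mu$ in it to maximize the total utility of $D$ and, subject to that, the total utility of the other agents. In a roommate-first instance, an agent cannot be weakly better off with a worse roommate. Any Pareto improvement would therefore stay in the family, so $\mu$ is PO. By (b), no two members of $D$ share a room in $\mu$.

Let $\{d,k\}$ block $\mu$, where $d\in D$. If $\mu(k)\notin D$, then the swap helps $d$ and harms no member of $D$, contrary to the choice of $\mu$. So $\mu(k)\in D$. Since $d$ prefers $\mu(k)$ to $p(d)$, property (a) leaves at most $q$ choices for $k$. Consequently,
$$\mathrm{bp}(\mu)\le\binom{2n-|D|}{2}+q|D|\le\frac12\Big(n+\frac n{\sqrt q}\Big)^2+qn.$$
Taking $q=\lceil n^{2/3}\rceil$ proves the theorem. ∎

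## 6 General Valuations

Theorem 11 fails once a better room can compensate for a worse roommate.

### 6.1 Pareto Optimality Forces More Blocking Pairs

Our instance has a sparse set of *close* pairs, which receive a small bonus. Pareto optimality forces almost all roommates to be close. Among agents with close roommates, envy tends to be mutual. The remaining way to avoid extra blocking pairs is to give one agent in each room a nearly ideal roommate, and two qualities of rooms defeat this.

Fix $\varepsilon\le1/10$ with $1/\varepsilon$ an integer. An *interval* is one of the sets $[k\varepsilon,(k+1)\varepsilon)$ that partition $[0,1)$. We choose $m$ large in terms of $\varepsilon$, and then $n$ large in terms of both. Constants in $O(\cdot)$ are absolute.

**Types.** A type is a vector $t=(t',t'')\in\{\pm1\}^m\times\{\pm1\}^m$. Write $\bar t=(t'',t')$. Let $\Phi$ be the standard normal distribution function, and define
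$$S(s,t)=\frac{s'\cdot t'-s''\cdot t''}{\sqrt{2m}},\qquad W(s,t)=\Phi(S(s,t)).$$
Then $W(s,t)=W(t,s)$ and $W(s,\bar t)+W(t,\bar s)=1$.

Distribute the $4^m$ types among the agents as evenly as possible, and let $t_i$ be the type of $i$. A pair $\{i,j\}$ is *close* if $t_i$ and $\bar t_j$ differ in at most $m^{2/3}$ coordinates. This condition is symmetric in $i$ and $j$. All other pairs are *ordinary*.

**Values.** For ordinary pairs, put $z_{ij}=W(t_i,\bar t_j)$. Independently for each close pair, draw $z_{ij}$ uniformly from $(0,1)$ and put $z_{ji}=1-z_{ij}$. Thus $z_{ij}+z_{ji}=1$ for every pair. The function
$$\varphi(z)=\frac2\varepsilon-z-\frac1\varepsilon\max\Big\{0,\ z-\frac12+2\varepsilon\Big\}$$
is positive and strictly decreasing on $[-\varepsilon,1]$. Set $h_i(j)=\varphi(z_{ij})$ for ordinary pairs and $h_i(j)=\varphi(z_{ij}-\varepsilon)$ for close pairs.

There are $\lfloor n/2\rfloor$ *good* rooms, which everyone values at $1$. The other rooms are *poor* and have value $0$.

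**Lemma 12.** *For suitable $m$ and all sufficiently large $n$, the random values can be fixed so that the following hold.*

1. *For all disjoint $A,B\subseteq N$ of size at least $\varepsilon^2n$ and every interval $I$, there is a close pair $i\in A$, $j\in B$ with $z_{ij}\in I$.*
2. *There are at most $\varepsilon n^2$ close pairs.*
3. *If $\{j,k\}$ is close, then $|W(t_i,\bar t_k)-W(t_i,t_j)|\le\varepsilon$ for all but at most $\varepsilon n$ agents $i$.*
4. *For all $A,B\subseteq N$ and $\theta\in\{0,\varepsilon,\dots,1\}$, at least $\theta|A||B|-\varepsilon^3n^2$ pairs $(i,j)\in A\times B$ satisfy $W(t_i,t_j)<\theta$.*

The proof is in Appendix A. Fix such values, and make the instance strict by Observation 2. The arguments below use only strict preferences of the unperturbed instance, so we calculate with the unperturbed values.

**Lemma 13.** *In every PO assignment, only $O(\varepsilon n)$ rooms contain an ordinary pair.*

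*Proof.* Name the occupants of each such room $r$ as $i_r$ and $j_r$. Divide these rooms into $2/\varepsilon$ classes, by quality and by the interval $I$ containing $z_{i_rj_r}$. Within a class, draw an arc $r\to s$ if $\{i_r,j_s\}$ is close and $z_{i_rj_s}\in I$.

Suppose there is a directed cycle. For each of its arcs $r\to s$, move $j_s$ into room $r$. Every affected agent keeps her room quality. Her $z$-value changes by less than $\varepsilon$, and she now receives the bonus $\varepsilon$. All affected agents strictly gain, contrary to Pareto optimality.

We can therefore order each class so that all arcs point forward. If a class had at least $2\lceil\varepsilon^2n\rceil$ rooms, Lemma 12(1) would give an arc from its last $\lceil\varepsilon^2n\rceil$ rooms to its first $\lceil\varepsilon^2n\rceil$ rooms. So each class has $O(\varepsilon^2n)$ rooms. ∎

**Theorem 14.** *For every $\eta>0$ and all sufficiently large $n$, there is a strict instance in which every PO assignment has at least $(7/12-\eta)n^2$ blocking pairs.*

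*Proof.* Let $\mu$ be PO in the instance above, and put $y_i=z_{i\mu(i)}$. The two $y$-values in room $r$ are $a_r$ and $1-a_r$ for some $a_r\le1/2$. Call the corresponding occupants *first* and *second*.

*Step 1: A sufficient condition for envy.* For agents in different rooms, define
$$\theta_{ij}=\begin{cases}\max\{y_i,1/2\}&\text{if the room of $i$ is poor and that of $j$ is good,}\\ 0&\text{if $i$ is first in a good room and the room of $j$ is poor,}\\ y_i&\text{otherwise.}\end{cases}$$
We claim that $i$ envies $j$ whenever $z_{i\mu(j)}<\theta_{ij}-2\varepsilon$. Note that $h_i(\mu(j))\ge\varphi(z_{i\mu(j)})$ and $h_i(\mu(i))\le\varphi(y_i-\varepsilon)$. The condition cannot hold if $\theta_{ij}=0$, so three cases remain.

- If $\theta_{ij}=y_i$ and the room of $j$ is at least as good, then $i$ gains in roommate value and loses nothing in room value.
- If $\theta_{ij}=1/2$ and $i$ moves from a poor room to a good one, then she loses at most $\varphi(-\varepsilon)-\varphi(1/2-2\varepsilon)<1$ in roommate value.
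- If $i$ is second and moves from a good room to a poor one, then $y_i\ge1/2$. She gains at least $\varphi(y_i-2\varepsilon)-\varphi(y_i-\varepsilon)>1$ in roommate value.

*Step 2: Making envy mutual.* All but $O(\varepsilon n^2)$ ordered pairs in different rooms satisfy
$$z_{i\mu(j)}\le W(t_i,t_j)+\varepsilon.$$
Indeed, this can fail only if $\{j,\mu(j)\}$ is ordinary, or $\{i,\mu(j)\}$ is close, or $i$ is an exception in Lemma 12(3) for $k=\mu(j)$. Lemmas 12 and 13 bound each of these cases.

Put $\lambda_{ij}=\min\{\theta_{ij},\theta_{ji}\}$. Since $W$ is symmetric, Step 1 shows that all but $O(\varepsilon n^2)$ of the pairs with $W(t_i,t_j)<\lambda_{ij}-3\varepsilon$ block.

Partition the agents into $O(1/\varepsilon)$ groups by room quality, by being first or second, and by the interval containing $y_i$. On the product of two groups, $\lambda_{ij}$ varies by at most $\varepsilon$. Apply Lemma 12(4) to each product, taking for $\theta$ the largest multiple of $\varepsilon$ that is at most $\min\lambda_{ij}-3\varepsilon$. If this multiple is negative, the bound is trivial. Only $O(n)$ pairs lie within rooms, so
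$$\mathrm{bp}(\mu)\ge\sum_{\{i,j\}}\lambda_{ij}-O(\varepsilon n^2),\tag{1}$$
where the sum is over unordered pairs in different rooms.

*Step 3: Summing the thresholds.* Two rooms $r,s$ of the same quality contribute
$$\min\{a_r,a_s\}+a_r+a_s+1-\max\{a_r,a_s\}=1+2\min\{a_r,a_s\}.$$
If $r$ is good and $s$ is poor, their thresholds are $0,\,1-a_r$ and $1/2,\,1-a_s$. They contribute
$$1+\big(\tfrac12-\max\{a_r,a_s\}\big).$$
Let $\alpha(x)$ and $\beta(x)$ be the fractions of good and poor rooms with $a_r>x$. Summing over pairs of rooms gives
$$\sum_{\{i,j\}}\lambda_{ij}\ge\frac{n^2}2+\frac{n^2}4\int_0^{1/2}\big(\alpha^2+\beta^2+(1-\alpha)(1-\beta)\big)\,dx-O(n).$$
With $u=\alpha-1/3$ and $w=\beta-1/3$, the integrand equals $2/3+u^2+uw+w^2\ge2/3$. The sum is thus at least $7n^2/12-O(n)$. The theorem follows from (1) by taking $\varepsilon$ small enough. ∎

### 6.2 Pareto Optimality Costs Less than SD

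We do not optimize the constant in the next theorem. Its purpose is to show that efficiency alone does not force the leading constant of Theorem 8.

**Theorem 15.** *For all sufficiently large $n$, every strict instance has a PO assignment with at most $(1-10^{-5})n^2$ blocking pairs.*

*Proof.* Let $k=\lfloor n/100\rfloor$. Call an agent *content* if her utility is at least the sum of her $2k$-th largest roommate value and her $k$-th largest room value. A position that is better than a content agent's own involves one of her best $2k-1$ roommates or best $k-1$ rooms. She therefore envies fewer than $4k$ agents.

Let $T$ be a largest set of agents who can be content simultaneously. Among the assignments that make all of $T$ content, let $\mu$ lexicographically maximize the utilities of agents $1,\dots,2n$. Then $\mu$ is PO, and its content agents are exactly $T$. Let $n_0,n_1,n_2$ count its rooms with zero, one and two content agents.

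Take two rooms with no content agent. The smallest of their four occupants envies nobody in the other room, since the corresponding swap would be a lexicographic improvement. Observation 1 therefore applies to these two rooms, and
$$\begin{aligned}\mathrm{bp}(\mu)&\le2\binom{n_0}2+2n_0n_1+\binom{n_1}2+4k(n_1+2n_2)\\&\le (n-n_2)^2-\tfrac12n_1^2+4k(n_1+2n_2)\\&\le n^2-(n-8k)n_2-\tfrac12(n_1-4k)^2+8k^2.\end{aligned}$$
If $n_2\ge k/10$ or $n_1\ge9k$, then $\mathrm{bp}(\mu)\le n^2-k^2$, which suffices.

Otherwise, call the $n_2<k/10$ rooms with two content agents *special*. Let $Z$ be the set of occupants of the $n_0$ rooms with no content agent. Then $|Z|\ge180k$, and the following holds.

$(**)$ No two agents of $Z$ can both be content while sharing a non-special room.

If they could, we would move them into that room and put the displaced agents in the vacated beds. This gains two content agents and loses at most one, contrary to the choice of $T$.

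Now start again and run SD. Draw each of the first $k$ dictators uniformly from the unassigned members of $Z$, and choose later dictators arbitrarily. Every outcome is PO. Let $d_t$ and $r_t$ be the dictator and the room of round $t$. Each of $d_1,\dots,d_k$ is content.

For $t<t'\le k$, call $(t,t')$ *bad* if $d_{t'}$ would be content in position $(d_t,r_t)$. If the pair is not bad, then $d_{t'}$ does not envy the roommate of $d_t$. Since $d_t$ envies nobody assigned later, there is then at most one blocking pair between the two rooms.

Fewer than $k^2/10$ pairs $(t,t')$ have $r_t$ special. To bound the other bad pairs, condition on the rounds before $t$. Let $Z_t$ be the unassigned part of $Z$, so $|Z_t|\ge178k$. For $j\in Z_t$, let $r(j)$ be her favorite remaining room. For distinct $i,j\in Z_t$, draw an arc $i\to j$ if $r(j)$ is non-special and $i$ would be content in position $(j,r(j))$.

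This graph has no 2-cycle. Indeed, $j\to i$ implies that $j$ is content in $(i,r(i))$, and hence in $(i,r(j))$. Together with $i\to j$, this contradicts $(**)$. The expected in-degree of $d_t$ is therefore at most $|Z_t|/2$. Given the earlier rounds, $d_{t'}$ is uniform on a subset of $Z_t$ of size at least $|Z_t|-2k$. Hence
$$\Pr[d_{t'}\to d_t]\le\frac{|Z_t|}{2(|Z_t|-2k)}<0.51.$$

The expected number of pairs that are not bad is at least $0.49\binom k2-k^2/10$, which is at least $k^2/8$ for large $k$. Some run of SD thus leaves at most $n^2-n-k^2/8$ blocking pairs. For large $n$, this is at most $(1-10^{-5})n^2$. ∎

## 7 Conclusion

In the worst case, about half of the $n^2-n$ blocking pairs left by serial dictatorship are unavoidable. The other half is the cost of a deterministic, strategy-proof and non-bossy mechanism. Pareto optimality has no leading-order cost in roommate-first markets, and an intermediate cost for general strict utilities.

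Two gaps remain. We have not determined the constant for Pareto optimal assignments under general valuations. We also do not know whether a deterministic strategy-proof mechanism can beat $n^2-n$ by being bossy.

## References

[1] D. J. Abraham, P. Biró, and D. F. Manlove. "Almost stable" matchings in the roommates problem. *WAOA 2005*, LNCS 3879, 2006.

[2] J. Alcalde. Exchange-proofness or divorce-proofness? Stability in one-sided matching markets. *Economic Design* 1, 1994.

[3] P. Biró and T. Fleiner. Fractional solutions for capacitated NTU-games, with applications to stable matchings. *Discrete Optimization* 22, 2016.

[4] B. Bollobás and P. Erdős. On a Ramsey–Turán type problem. *Journal of Combinatorial Theory, Series B* 21, 1976.

[5] K. Cechlárová and D. F. Manlove. The exchange-stable marriage problem. *Discrete Applied Mathematics* 152, 2005.

[6] P. H. Chan, X. Huang, Z. Liu, C. Zhang, and S. Zhang. Assignment and pricing in roommate market. *AAAI*, 2016.

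[7] P. Erdős and J. W. Moon. On sets of consistent arcs in a tournament. *Canadian Mathematical Bulletin* 8, 1965.

[8] K. Eriksson and O. Häggström. Instability of matchings in decentralized markets with various preference structures. *International Journal of Game Theory* 36, 2008.

[9] F. Glitzner and D. Manlove. A minimax perspective on almost-stable matchings. arXiv:2601.14195, 2026.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[11] H. Hosseini, S. Narang, and S. Roy. Strategyproof matching of roommates and rooms. arXiv:2412.13887, 2024.

[12] K. Kuwahara and T. Sugano. The limits of stability under group strategy-proofness. arXiv:2612.04968, 2026.

[13] J. Leng and S. Roy. Algorithms for stable roommate with externalities. arXiv:2508.14194, 2025.

[14] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

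[15] B. Pittel. On random exchange-stable matchings. arXiv:1707.01540, 2017.

[16] J. Root and D. S. Ahn. Incentives and efficiency in constrained allocation mechanisms. arXiv:2006.06776, 2020.

## Appendix A: Proof of Lemma 12

For fixed $m$, the type of a uniformly random agent converges to a uniformly random type as $n\to\infty$. In particular, for large $n$ each type has at most $3n/4^m$ agents. Only part (1) depends on the random values.

**Part (1).** Call a type *heavy for $A$* if $A$ contains at least $\varepsilon^2n/(2\cdot4^m)$ agents of that type. Heavy types account for at least $\varepsilon^2n/2$ members of $A$. They therefore form at least an $\varepsilon^2/6$ fraction of all types. The same holds for $B$.

We use a standard consequence of the bounded differences inequality [14]: two subsets of $\{\pm1\}^M$, each of density at least $\gamma$, have Hamming distance at most $\sqrt{2M\ln(1/\gamma)}$. For $M=2m$, $\gamma=\varepsilon^2/6$ and large $m$, this is at most $m^{2/3}$. So there are types $s$ heavy for $A$ and $t$ heavy for $B$ such that $s$ and $\bar t$ differ in at most $m^{2/3}$ coordinates.

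Hence at least $cn^2$ close pairs join $A$ and $B$, where $c>0$ depends only on $\varepsilon$ and $m$. The probability that none has its value in $I$ is at most $(1-\varepsilon)^{cn^2}$. There are at most $3^{2n}/\varepsilon$ choices of $(A,B,I)$, so (1) holds with probability tending to one.

**Part (2).** For independent uniform types $s$ and $t$, the Hamming distance between $s$ and $\bar t$ has mean $m$ and variance $m/2$. By Chebyshev's inequality, the probability that it is at most $m^{2/3}$ tends to zero as $m\to\infty$.

**Part (3).** Let $\{j,k\}$ be close, and let $s$ be a uniform type. The difference $S(s,\bar t_k)-S(s,t_j)$ has mean zero and variance at most $4m^{2/3}/(2m)=2m^{-1/3}$. Since $\Phi$ is 1-Lipschitz, Chebyshev's inequality bounds the fraction of exceptional types by $2m^{-1/3}/\varepsilon^2$. This tends to zero as $m\to\infty$.

**Part (4).** The cases $\theta\in\{0,1\}$ are immediate. Otherwise, put $F(s,t)=\mathbf 1[W(s,t)<\theta]-\theta$. For independent uniform agents $i,j,k$, the Cauchy–Schwarz inequality gives
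$$\Big(\mathbb E_{i,j}\,\mathbf 1_A(i)\mathbf 1_B(j)F(t_i,t_j)\Big)^2\le\mathbb E_i\Big(\mathbb E_j\,\mathbf 1_B(j)F(t_i,t_j)\Big)^2\le\mathbb E_{j,k}\Big|\mathbb E_i\,F(t_i,t_j)F(t_i,t_k)\Big|.$$
The last expression does not depend on $A$ or $B$. As $n\to\infty$, it converges to
$$\delta_m=\mathbb E_{t,u}\big|\mathbb E_s\,F(s,t)F(s,u)\big|,$$
where $s,t,u$ are independent uniform types. There are finitely many values of $\theta$, so it suffices to show that $\delta_m\to0$.

By Chebyshev's inequality, all but a $2m^{-1/3}$ fraction of the pairs $(t,u)$ satisfy $|t\cdot u|\le m^{2/3}$. For such a pair, the vector $(S(s,t),S(s,u))$ is a sum of $2m$ independent centered vectors of length $m^{-1/2}$. Its coordinates have variance $1$, and their covariance $t\cdot u/(2m)$ tends to zero.

By the Lindeberg central limit theorem, this vector converges in distribution to two independent standard normal variables along every sequence of such pairs. Thus $\mathbb E_sF(s,t)F(s,u)\to0$ uniformly over these pairs. Since $|F|\le1$, we conclude that $\delta_m\to0$. ∎
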